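# Minimax regret for Bayesian optimisation under uncertain inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian optimisation under uncertain inputs, a query aimed at one location is executed at another, which is random and unobserved. Oliveira, Ott and Ramos (2019) proved a regret bound of order $\hat\gamma_n\sqrt n$ for an arbitrary known family of query distributions with information gain $\hat\gamma_n$. We give an algorithm that, under the same assumptions, always attains this bound and often improves on it by a power of $n$. For every Hölder kernel of rank at least two on a compact Euclidean domain, with information gain $\gamma_m$, its worst-case regret over query distributions is

$$\sqrt{n\,\max_{j\ge1}\ \gamma_{n/j^2}\min\{j,\gamma_{n/j^2}\}}$$

up to logarithmic factors, and we prove a matching lower bound. For Matérn kernels with smoothness $\nu\le d/2$, input noise costs at most a logarithmic factor. For $\nu>d/2$, the minimax regret is exactly of order $n^{(2\nu+5d)/(4\nu+6d)}$, polynomially above the rate for exact inputs. For the squared-exponential kernel it is exactly of order $\sqrt n(\log n/\log\log n)^d$.

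## 1 Introduction

Bayesian optimisation (BO) searches for the maximum of an unknown function through a sequence of noisy evaluations. In physical systems, the place of each evaluation may be random as well. Oliveira et al. (2019) modelled this by attaching a distribution of locations to each target, and analysed an upper confidence bound algorithm, uGP-UCB, that works with kernel embeddings of these distributions. Their main theorem allows the distribution to depend on the target in an arbitrary way.

For example, suppose that a robot measures a field in the plane after executing a control sequence. The field has two inputs, but different controls can produce a very large variety of landing distributions. Some are concentrated and reveal fine detail. Others are diffuse and can differ from each other in many ways. Existing guarantees pay for both features at once, and the uGP-UCB bound can be linear in the number of rounds.

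This paper shows that the two costs trade off against each other, and determines the trade-off. We propose *uncertain-inputs Gaussian process chained elimination* (uGP-CE) and bound its regret under the assumptions of Oliveira et al. (Theorem 1 and Proposition 2). The bound is minimax optimal over query models up to logarithms, kernel by kernel (Theorem 3). For the squared-exponential kernel and for Matérn kernels with $\nu>d/2$, it is optimal up to a constant (Theorem 4).

## 2 Related work

BO with distributions as inputs has also been analysed through confidence bounds by Kirschner and Krause (2019) and Yang et al. (2023). A known query model turns the problem into a kernel bandit, so the strongest earlier guarantees come from that literature. Whitehouse et al. (2023) improve GP-UCB by tuning its regulariser, and their argument applies to any action set. Valko et al. (2013), Camilleri et al. (2021) and Li and Scarlett (2022) obtain regret of order $\sqrt{n\hat\gamma_n\log N}$ with $N$ actions, up to further logarithms. For general query models, however, $\log N$ can be a power of $n$ after discretisation. Section 5.3 compares these rates with ours.

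For exact inputs, Scarlett et al. (2017) proved lower bounds for the Matérn and squared-exponential kernels. Ma and Scarlett (2026) proved an $\Omega(\sqrt{n\gamma_n/\log n})$ bound for general kernels. Our lower bounds place the multi-task construction from combinatorial bandits (Audibert et al., 2014; Cohen et al., 2017) inside a given function space. Like Ma and Scarlett, we pass from information gain to effective dimension to do so.

Several of our tools have precedents. Designs aimed at differences of actions appear in Soare et al. (2014), and Gaussian widths replace union bounds in Wagenmaker et al. (2021). Katz-Samuels et al. (2021) chain differently regularised estimators in active classification. Our design lemma combines an exchange argument (Madan et al., 2019) with a rank-plus-residual bound as in Janz et al. (2026, Theorem 1). Sparse approximation by sampling is Maurey's method (Pisier, 1981). The new step is to show that each level of the chain has its own, smaller effective dimension, and to run a separate experiment that exploits this.

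## 3 Problem formulation

A *query model* $P^E$ assigns a probability measure $P^E_x$ on a domain $\mathcal X$ to each target $x$ in a search space $\mathcal S$. In round $t\le n$, the algorithm selects $x_t$, a location $\tilde x_t\sim P^E_{x_t}$ is drawn, and $y_t=f(\tilde x_t)+\zeta_t$ is observed. With $g(x):=\mathbb E_{P^E_x}[f]$, the uncertain-inputs cumulative regret is

$$\hat R_n:=\sum_{t=1}^n\Big(\sup_{x\in\mathcal S}g(x)-g(x_t)\Big).$$

**Distribution assumptions:** As in Theorem 5 of Oliveira et al. (2019), the query model is known and no estimate of $\tilde x_t$ is supplied. Given the past and $x_t$, the variable $f(\tilde x_t)-g(x_t)$ is $\sigma_E$-sub-Gaussian. Given also $\tilde x_t$, the noise $\zeta_t$ is $\sigma_\zeta$-sub-Gaussian. Hence $y_t-g(x_t)$ is conditionally $\sigma$-sub-Gaussian, where $\sigma^2:=\sigma_E^2+\sigma_\zeta^2>0$.

**Regularity assumptions:** The function $f$ lies in the reproducing kernel Hilbert space $\mathcal H_k$ of a continuous kernel on $\mathcal X\subseteq\mathbb R^d$ with $k(z,z)\le1$, and $\|f\|\le b$ for a known $b>0$. The mean embeddings $\psi_x:=\int k(\cdot,z)\,dP^E_x(z)$ satisfy $\|\psi_x\|\le1$ and $g(x)=\langle f,\psi_x\rangle$. Unless stated otherwise, $\mathcal S$ is an arbitrary set.

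For a subset $\mathcal A$ of the unit ball of $\mathcal H_k$, the maximum information gain is

$$\gamma_m(\mathcal A):=\sup_{a_1,\dots,a_m\in\mathcal A}\tfrac12\log\det\big(I+[\langle a_i,a_j\rangle]_{ij}\big).$$

Repetitions are allowed, and a non-integer $m$ is rounded up. This quantity is nondecreasing and subadditive in $m$, so $\gamma_{cm}(\mathcal A)\le\lceil c\rceil\gamma_m(\mathcal A)$. We write $\hat\gamma_m$ when $\mathcal A=\{\psi_x:x\in\mathcal S\}$ and $\gamma_m$ when $\mathcal A=\{k(\cdot,z):z\in\mathcal X\}$. The theorem to be improved states that, with probability at least $1-\delta$, uGP-UCB has

$$\hat R_n=O\Big(\sqrt{n\hat\gamma_n}\,\big(b+\sqrt{\hat\gamma_n+\log(1/\delta)}\big)\Big).\tag{1}$$

## 4 The uGP-CE algorithm

This section first describes the search space at a sequence of resolutions. It then uses that description to estimate $g$ and discard poor targets.

### 4.1 Partitions and residual dimension

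Fix $n$ and $\delta\in(0,1)$, and set

$$u:=nb^2/\sigma^2,\qquad h_0:=b^2/\sigma^2+\log(8/\delta).$$

Note that $h_0>2$ and $u/h_0\le n$. For a finite partition $\mathcal C$ of $\mathcal S$ and a finite-dimensional subspace $F\subset\mathcal H_k$, let

$$\rho(\mathcal C,F):=\sup\{\operatorname{dist}(\psi_x-\psi_{x'},F):x,x'\text{ lie in the same cell of }\mathcal C\}.$$

For $h\ge h_0$, define the *residual dimension*

$$G(h):=1+\inf\Big\{\dim F+\frac uh\,\rho(\mathcal C,F)^2:\ |\mathcal C|\le e^{h-h_0}\Big\}.$$

It counts the directions that still matter once the cell of a target is known. The function $G$ is nonincreasing and at most $1+4n$.

Let $h_l:=2^lh_0$ and $G_l:=G(h_l)$. Let $r$ be the first index with $G_r\le h_r$, so that $r\le\lceil\log_2(1+4n)\rceil$. Our complexity measure is

$$\Gamma_n:=\Big(\sum_{l=0}^r(h_lG_l)^{1/3}\Big)^3.$$

For each $l\le r$, fix $\mathcal C_l$ and $F_l$ such that, with $\rho_l:=\rho(\mathcal C_l,F_l)$,

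$$|\mathcal C_l|\le e^{h_l-h_0},\qquad \dim F_l+(u/h_l)\rho_l^2\le G_l.\tag{2}$$

In particular, $\mathcal C_0=\{\mathcal S\}$.

Also fix a finite set $\mathcal S_0\subset\mathcal S$ such that each $\psi_x$ is within $\rho_r+1/n$ of some $\psi_{x'}$ with $x'\in\mathcal S_0$. To obtain one, take in each cell of $\mathcal C_r$ a finite $1/n$-net of the projections of the embeddings onto $F_r$.

### 4.2 Chained elimination

The algorithm joins every target to a common root by a chain of links. Coarse links are few but may span many directions. Fine links are numerous but span few directions.

**Algorithm 1 (uGP-CE).** Set $A_0:=\mathcal S_0$. Run the following phases for $p=0,1,\dots$, with $N_p:=(r+1)2^p$, and stop as soon as $n$ queries have been made.

1. **Form links.** For each $l\le r$, group together the targets of $A_p$ that share a cell in each of $\mathcal C_0,\dots,\mathcal C_l$. Choose one representative per group, and let $\pi_l(x)$ be the representative of $x$. Put $\pi_{r+1}(x):=x$ and
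$$v_l(x):=\psi_{\pi_{l+1}(x)}-\psi_{\pi_l(x)},\qquad W_l:=\{v_l(x):x\in A_p\}.$$

2. **Estimate each level.** For $l=0,\dots,r$, set $\lambda_l:=\sigma^2h_l/b^2$ and $N_{pl}:=\lceil N_p(h_lG_l/\Gamma_n)^{1/3}\rceil$.
   - Choose $w_1,\dots,w_{N_{pl}}\in W_l$, with repetitions allowed, to maximise $\det(I+\lambda_l^{-1}\sum_iw_i\otimes w_i)$.
   - For each $i$, query the two targets of a link defining $w_i$, and let $Y_i$ be the difference of the observations.
   - Set $\hat f_l:=(\lambda_lI+\sum_iw_i\otimes w_i)^{-1}\sum_iY_iw_i$.

3. **Eliminate.** Put $\hat g_p(x):=\sum_{l=0}^r\langle\hat f_l,v_l(x)\rangle$ and $\epsilon_p:=13\sigma\sqrt{\Gamma_n\log(en/N_p)/N_p}$. Keep
$$A_{p+1}:=\{x\in A_p:\hat g_p(x)\ge\max_{A_p}\hat g_p-2\epsilon_p\}.$$

## 5 Theoretical results

We first bound the regret for each query model and then show that the bound is optimal in the worst case. Each statement is followed by a sketch. Complete proofs are in the appendix.

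### 5.1 Bounding the regret of uGP-CE

In this subsection, $C$ denotes a universal constant.

**Theorem 1 (uGP-CE regret).** *Under the assumptions of Section 3, for every query model, every $n\ge1$ and every $\delta\in(0,1)$, uGP-CE satisfies*

$$\hat R_n\le C\sigma\sqrt{n\Gamma_n}$$

*with probability at least $1-\delta$.*

*Proof sketch.* With $N$ pairs of queries, all links at level $l$ are estimated to accuracy about $\sigma\sqrt{h_lG_l/N}$. A union bound handles $l<r$, and a confidence ellipsoid handles $l=r$. The errors add along each chain. ∎

The next result expresses $\Gamma_n$ through information gains.

**Proposition 2.** *The following hold.*

1. *$\Gamma_n\le CG_0(h_0+G_0)$, and $G(h)\le1+90\hat\gamma_{u/h}$ for all $h\ge h_0$.*
2. *If $\{\psi_x\}$ is covered by at most $e^L$ sets of diameter at most $u^{-1/2}$, then $\Gamma_n\le C(1+\hat\gamma_n)(h_0+L)$.*
3. *Let $\mathcal Z\subseteq\mathcal X$ be nonempty and measurable, with $P^E_x(\mathcal Z)\ge1-u^{-1/2}$ for all $x$. Suppose that $\Phi:=\{k(\cdot,z):z\in\mathcal Z\}$ contains a $u^{-1/2}$-net of size at most $e^L$, where $L\ge h_0$. Then, for all $h\ge h_0$,*
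$$G(h)\le C\big(1+\min\{\gamma_{u/h}(\Phi),\ \gamma_{uL/h^2}(\Phi)\}\big).$$

*Proof sketch.* For item 3, label each query distribution by about $h/L$ sample points that approximate it. Within a cell, the squared distance to a subspace shrinks by that factor. ∎

Item 1 gives $\hat R_n\le C\sqrt{n(1+\hat\gamma_n)}\,\big(b+\sigma\sqrt{1+\hat\gamma_n+\log(1/\delta)}\big)$, so Theorem 1 recovers (1) without extra logarithms. Item 2 recovers the known rate $\sqrt{n\hat\gamma_n\log n}$ when $x\mapsto\psi_x$ is Hölder on a bounded Euclidean set.

The improvement comes from the factor $h^{-2}$ in item 3, which needs no regularity of the query model. The set $\mathcal Z$ accommodates noise with unbounded support, such as Gaussian noise.

### 5.2 The minimax regret for a general kernel

Fix $b,\sigma_E,\sigma_\zeta>0$ and $\delta\in(0,1/10)$. From here on, constants may depend on these values, on the kernel and on the domain. They never depend on $n$ or on the query model.

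Let $\mathfrak R_n(P^E)$ be the infimum of all $R$ for which some algorithm that knows $P^E$ guarantees $\mathbb P\{\hat R_n>R\}\le\delta$ for every objective and noise allowed in Section 3. Define

$$\mathfrak R_n:=\sup_{P^E}\mathfrak R_n(P^E),\qquad \Lambda_n:=\max_{j\in\{1,2,\dots\}}\ \gamma_{n/j^2}\min\{j,\gamma_{n/j^2}\}.$$

**Theorem 3 (minimax regret).** *Let $\mathcal S\subseteq\mathcal X\subset\mathbb R^d$ be compact, with $\mathcal S$ infinite. Let $k$ be Hölder continuous with $\dim\mathcal H_k\ge2$. Then, for all $n\ge2$,*

$$c\,\frac{\sqrt{n\Lambda_n}}{\log n}\ \le\ \mathfrak R_n\ \le\ C\sqrt{n\Lambda_n}\,(\log n)^{7/4},$$

*and uGP-CE attains the upper bound.*

*Proof sketch.* The upper bound follows from Proposition 2(3). For the lower bound, we find about $\gamma_{n/j^2}$ points at which values of $f$ can be prescribed cheaply, and split them into at most $j$ blocks. A query lands in a random, unobserved block, and the algorithm must find one good point in each. ∎

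Up to constants, $\Lambda_n$ lies between $\gamma_n$ and $\gamma_n^2$. If $\gamma_m\asymp m^a$ with $a>0$, then

$$\Lambda_n\asymp n^{\max\{a,\ 2a/(1+2a)\}}.$$

Input noise therefore leaves the exponent of $\sqrt{n\gamma_n}$ unchanged when $a\ge1/2$, and raises it in the worst case when $a<1/2$. In both cases the optimal exponent is strictly below that of $\gamma_n\sqrt n$.

### 5.3 Matérn and squared-exponential kernels

**Theorem 4 (sharp rates).** *Let $\mathcal S=\mathcal X=[0,1]^d$. The following hold for all large $n$, and uGP-CE attains every upper bound.*

1. *For the Matérn kernel with $\nu>d/2$,*
$$\mathfrak R_n\asymp n^{\frac{2\nu+5d}{4\nu+6d}}.$$
2. *For the Matérn kernel with $0<\nu\le d/2$,*
$$c\,n^{\frac{\nu+d}{2\nu+d}}\le\mathfrak R_n\le C\,n^{\frac{\nu+d}{2\nu+d}}(\log n)^{\iota},$$
*where $\iota=1/2$ if $\nu<d/2$ and $\iota=2$ if $\nu=d/2$.*
3. *For the squared-exponential kernel,*
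$$\mathfrak R_n\asymp\sqrt n\,(\log n/\log\log n)^d.$$

*One weakly continuous query model, independent of $n$ and $\nu$, attains the lower bounds in items 1 and 2.*

*Proof sketch.* For Matérn kernels, we cover the wavelet coefficients of the query distributions scale by scale. When $\nu>d/2$, the sum defining $\Gamma_n$ is dominated by its last terms, where no logarithm is lost. The squared-exponential case uses polynomial approximation and interpolation. ∎

The table compares worst-case exponents of $n$ for Matérn kernels. Here $\alpha_1:=d/\nu$ and $\alpha_2:=d/(\nu+d/2)<\alpha_1$.

| Guarantee | Exponent | $d=2,\ \nu=3/2$ |
|---|---|---|
| uGP-UCB (Oliveira et al., 2019) | $(1+\alpha_2)/2$ | 0.900 |
| Tuned UCB (Whitehouse et al., 2023) | $1-1/(2+2\alpha_1)$ | 0.786 |
| Elimination on a net (Camilleri et al., 2021) | $1-1/(2+\alpha_1+\alpha_2)$ | 0.758 |
| **uGP-CE and the lower bound** | $1-1/(2+\max\{\alpha_1,2\alpha_2\})$ | **0.722** |
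| Exact inputs, for reference | $1-1/(2+\alpha_1)$ | 0.700 |

The first three rows are our evaluations of the earlier bounds in this setting, using the information gain rates of Janz et al. (2026). The third combines effective dimension $\epsilon^{-\alpha_1}$ with an $\epsilon$-net of log-size $\epsilon^{-\alpha_2}$. The exponent of uGP-CE is strictly smaller than all three for every $\nu$ and $d$. For the squared-exponential kernel, $\gamma_n\asymp(\log n)^{d+1}/(\log\log n)^d$, so item 3 improves the worst case of (1) by a factor $\log n$.

## 6 Conclusion

We have determined the worst-case cost of known input noise in BO, up to logarithms for Hölder kernels and up to constants for squared-exponential and sufficiently smooth Matérn kernels. The polynomial gains concern rich query models. When the embeddings depend on a low-dimensional target in a Hölder manner, our bound reduces to the known rate.

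The results are theoretical, and uGP-CE is not designed to be computationally efficient. Open questions include an efficient version, the remaining logarithmic gaps, and the optimal use of location estimates, which our lower bounds assume to be unavailable.

## A Appendix

We write $\|v\|_{V^{-1}}^2:=\langle v,V^{-1}v\rangle$. Two known results are stated first, followed by the proofs in the order of Section 5.

**Lemma 5 (restricted invertibility; Spielman and Srivastava, 2012).** *Let $0\preceq B\preceq I$ be an $m\times m$ matrix with trace $D\ge4$. Then $B$ has a principal submatrix of order $\lfloor D/4\rfloor$ whose eigenvalues are all at least $D/(4m)$.*

This is their theorem applied to $B^{1/2}$ with parameter $1/2$.

**Lemma 6 (Schütt, 1984).** *For all $N\ge1$ and $t>0$, the unit ball of $\ell_1^N$ can be partitioned into at most $e^t$ sets of Euclidean diameter at most $C\sqrt{\log(e+N/t)/t}$, with $C$ universal.*

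### A.1 Proof of Theorem 1

**Lemma 7.** *Let $W$ be a finite set of vectors of norm at most $2$, each within distance $\rho$ of a subspace $F$. Let $\lambda\ge1$ and $D\ge\dim F+N\rho^2/\lambda$. Suppose that $w_1,\dots,w_N\in W$ maximise $\det(V/\lambda)$, where $V=\lambda I+\sum_iw_i\otimes w_i$. Then*

$$\sum_i\|w_i\|^2_{V^{-1}}\le D,\qquad \max_{v\in W}\|v\|^2_{V^{-1}}\le 5D/N.$$

*Proof.* Let $\Sigma=\sum_iw_i\otimes w_i$. The first sum is the trace of $\Sigma V^{-1}$, an operator dominated by both $I$ and $\Sigma/\lambda$. Use the first bound on an orthonormal basis of $F$ and the second on one of $F^\perp$. This gives the first claim.

Choose $i$ with $\|w_i\|^2_{V^{-1}}\le D/N$. Put $U=V-w_i\otimes w_i$ and $a=\|w_i\|^2_{U^{-1}}\le4$. The Sherman–Morrison formula gives $\|w_i\|^2_{V^{-1}}=a/(1+a)$, so $a\le5D/N$.

Replacing $w_i$ by $v\in W$ multiplies the determinant by $(1+\|v\|^2_{U^{-1}})/(1+a)$, which is at most one by optimality. Hence $\|v\|^2_{V^{-1}}\le\|v\|^2_{U^{-1}}\le a$. ∎

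**Error at one level.** Phase $p$ has a deterministic length between $2N_p$ and $4N_p$. Consider a phase completed by round $n$, condition on the history before it, and put $\tau=\log(en/N_p)\ge1$.

Fix a level $l$ and write $V=\lambda_lI+\sum_iw_i\otimes w_i$. Since $\lambda_l\ge1$ and $N_{pl}/\lambda_l\le u/h_l$, condition (2) lets us apply Lemma 7 with $D=G_l$.

Write $Y_i=\langle f,w_i\rangle+\eta_i$. All targets of the phase are fixed at its start, so iterated conditioning gives

$$\mathbb E\,e^{a^\top\eta}\le e^{\sigma^2|a|^2}\quad\text{for every fixed vector }a.\tag{3}$$

For $v\in W_l$,

$$\langle\hat f_l-f,v\rangle=-\lambda_l\langle V^{-1}f,v\rangle+\sum_i\eta_i\langle V^{-1}w_i,v\rangle.$$

The first term has absolute value at most $b\sqrt{\lambda_l}\,\|v\|_{V^{-1}}=\sigma\sqrt{h_l}\,\|v\|_{V^{-1}}$. We claim that, with probability at least $1-2e^{-h_l\tau}$,

$$\Big|\sum_i\eta_i\langle V^{-1}w_i,v\rangle\Big|\le\sigma\sqrt{20h_l\tau}\,\|v\|_{V^{-1}}\quad\text{for all }v\in W_l.\tag{4}$$

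Suppose first that $l<r$. The link $v_l(x)$ is determined by the cells of $x$ in $\mathcal C_0,\dots,\mathcal C_{l+1}$, so $|W_l|\le e^{4h_l}$. Also, $\sum_i\langle V^{-1}w_i,v\rangle^2\le\|v\|^2_{V^{-1}}$. By (3), each $v$ violates (4) with probability at most $2e^{-5h_l\tau}$. A union bound proves the claim.

Now let $l=r$, and set $B_{ij}=\langle w_i,V^{-1}w_j\rangle$. Then $0\preceq B\preceq I$ and $\operatorname{tr}B\le G_r\le h_r$. With an independent standard Gaussian vector $Z$, (3) gives

$$\mathbb E\,e^{\eta^\top B\eta/(8\sigma^2)}=\mathbb E\,e^{Z^\top B^{1/2}\eta/(2\sigma)}\le\mathbb E\,e^{Z^\top BZ/4}=\det(I-B/2)^{-1/2}\le e^{h_r/2}.$$

By Markov's inequality, $\|\sum_i\eta_iw_i\|^2_{V^{-1}}=\eta^\top B\eta\le12\sigma^2h_r\tau$ with probability at least $1-e^{-h_r\tau}$. The Cauchy–Schwarz inequality then gives (4).

Since $(1+\sqrt{20})\sqrt5<13$, Lemma 7 and (4) yield

$$\max_{v\in W_l}|\langle\hat f_l-f,v\rangle|\le13\sigma\sqrt{\tau h_lG_l/N_{pl}}.\tag{5}$$

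**Error along a chain.** We have $e^{-h_l\tau}\le e^{-h_l}N_p/n$, and $\sum_pN_p\le n/2$ over completed phases. Thus (5) holds at all levels of all completed phases, except with probability at most $\sum_le^{-h_l}\le2e^{-h_0}\le\delta$. Work on this event.

The map $\pi_0$ is constant, and $\sum_lv_l(x)=\psi_x-\psi_{\pi_0}$. By the choice of $N_{pl}$, every $x\in A_p$ satisfies

$$|\hat g_p(x)-g(x)+g(\pi_0)|\le13\sigma\sqrt{\tau/N_p}\ \Gamma_n^{1/6}\sum_l(h_lG_l)^{1/3}=\epsilon_p.$$

So a maximiser of $g$ on $\mathcal S_0$ is never eliminated, and every target in $A_{p+1}$ has value within $4\epsilon_p$ of it.

**Summing the regret.** Relative to this maximiser, phase $0$ costs at most $8(r+1)b$. Phase $p+1$ costs at most $16N_{p+1}\epsilon_p=32N_p\epsilon_p$. Since $N_p$ doubles,

$$\sum_{p\text{ completed}}N_p\epsilon_p\le13\sigma\sqrt{n\Gamma_n}\sum_{i\ge0}\sqrt{2^{-i}(1+i)}.$$

Restricting the search to $\mathcal S_0$ costs at most $nb(\rho_r+1/n)$, which is at most $\sigma\sqrt{nh_rG_r}+b$ by (2). Finally, $h_rG_r\le\Gamma_n$, and $\Gamma_n\ge(r+1)^3h_0$ implies $(r+1)b\le\sigma\sqrt{\Gamma_n}$. Adding the terms proves the theorem. ∎

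### A.2 Proof of Proposition 2

**Lemma 8.** *For a nonempty subset $\mathcal A$ of the unit ball and $m>0$, there is a subspace $F$ with*

$$\dim F\le2\gamma_m(\mathcal A),\qquad m\sup_{a\in\mathcal A}\operatorname{dist}(a,F)^2\le22\gamma_m(\mathcal A).$$

*Proof.* We may assume that $m$ is an integer. Let $V_0=I$ and $V_i=V_{i-1}+a_i\otimes a_i$, choosing $a_i\in\mathcal A$ so that $s_i:=\|a_i\|^2_{V_{i-1}^{-1}}$ is at least half of its supremum over $\mathcal A$. As $s_i\le1$,

$$m\sup_{a\in\mathcal A}\|a\|^2_{V_m^{-1}}\le2\sum_is_i\le4\sum_i\log(1+s_i)=4\log\det V_m\le8\gamma_m(\mathcal A).$$

Let $F$ be spanned by the eigenvectors of $V_m$ with eigenvalue at least $e$. Then $\dim F\le\log\det V_m$ and $\operatorname{dist}(a,F)^2\le e\|a\|^2_{V_m^{-1}}$. ∎

**Item 1.** Apply Lemma 8 to $\{\psi_x\}$ with $m=u/h$, and use the one-cell partition. This gives $G(h)\le1+(2+4\cdot22)\hat\gamma_{u/h}$.

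Since $G_l\le G_0$, summing a geometric series gives $\Gamma_n\le Ch_rG_0$. If $r\ge1$, then $h_r=2h_{r-1}<2G_{r-1}\le2G_0$. So $h_r\le h_0+2G_0$ in all cases.

**Item 2.** For $h\ge h_0+L$, use a partition induced by the cover and $F=\{0\}$. Then $G(h)\le2\le h$, so $h_r\le2(h_0+L)$. Substitute this into $\Gamma_n\le Ch_rG_0$ and use item 1.

**Item 3.** Let $F$ be a finite-dimensional subspace, let $\Pi$ project onto $F^\perp$, and put $w=\sup_{a\in\Phi}\|\Pi a\|$.

For $\tilde x\sim P^E_x$, let $X$ be a nearest net element to $k(\cdot,\tilde x)$ if $\tilde x\in\mathcal Z$, and a fixed net element otherwise. Then $\|\psi_x-\mathbb EX\|\le3u^{-1/2}$. The one-cell partition therefore has $\rho\le2w+6u^{-1/2}$, so

$$G(h)\le37+\dim F+8(u/h)w^2.\tag{6}$$

Suppose that $h\ge2L$, and put $j=\lfloor h/(2L)\rfloor\ge h/(4L)$. Independent copies of $X$ satisfy

$$\mathbb E\Big\|\Pi\Big(\frac1j\sum_{i=1}^jX_i-\mathbb EX\Big)\Big\|^2\le\frac{w^2}{j}.$$

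Hence, for each $x$, there is a $j$-tuple of net elements whose mean $\bar a_x$ satisfies $\|\Pi(\psi_x-\bar a_x)\|\le w/\sqrt j+3u^{-1/2}$. Partition $\mathcal S$ according to this tuple. There are at most $e^{jL}\le e^{h/2}\le e^{h-h_0}$ cells, and $\rho\le2w/\sqrt j+6u^{-1/2}$. Thus

$$G(h)\le37+\dim F+32(uL/h^2)w^2.\tag{7}$$

For $h<2L$, (7) follows from (6). Choose $F$ by Lemma 8 for $\Phi$, with $m=u/h$ in (6) and $m=uL/h^2$ in (7). ∎

### A.3 Proof of Theorem 3

All our lower bounds use the following lemma.

**Lemma 9.** *Let $J\ge1$ and $Q\ge2$ be integers, and let $\phi_{ia}\in\mathcal H_k$ for $i\le J$ and $a\le Q$. For $\theta\in\{1,\dots,Q\}^J$, put $\phi_\theta=\sum_i\phi_{i\theta_i}$. Suppose that:*

- *(i) for every $x$, we have $\phi_{ia}\ge0$ and $\sum_{i,a}\phi_{ia}\le1$ almost surely under $P^E_x$;*
- *(ii) for every $x$ and $i$, we have $\sum_a\mathbb E_{P^E_x}[\phi_{ia}]\le2/J$;*
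- *(iii) for every $\theta$, we have $\sup_x\mathbb E_{P^E_x}[\phi_\theta]\ge3/4$ and $\|\phi_\theta\|\le\kappa$.*

*Then $\mathfrak R_n(P^E)\ge c\min\{n/\kappa,\ J\sqrt{Qn}\}$, where $c>0$ depends only on $b$, $\sigma_E$ and $\sigma_\zeta$.*

*Proof.* Let $\Delta=c_0\min\{1/\kappa,\ J\sqrt{Q/n}\}$. Condition (iii) forces $\kappa\ge3/4$. For small $c_0$, we therefore have $\Delta\le\min\{\sigma_E,\sigma_\zeta\}$ and $\|\Delta\phi_\theta\|\le b$. The objective $\Delta\phi_\theta$ lies in $[0,\Delta]$ almost surely, so it is admissible by Hoeffding's lemma. Take independent $\zeta_t\sim N(0,\sigma_\zeta^2)$.

Fix an algorithm. Let $\mathbb P_\theta$ be the law of the interaction under $\Delta\phi_\theta$. Let $\mathbb P^i_\theta$ be the law under $\Delta(\phi_\theta-\phi_{i\theta_i})$, which does not depend on $\theta_i$. Write $m_{ia}(x)=\mathbb E_{P^E_x}[\phi_{ia}]$.

For $|t|\le1$, the standard normal density $\varphi$ satisfies

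$$\varphi(y-t)\ge\varphi(y)e^{-|y|-1/2},\qquad|\partial_t\varphi(y-t)|\le(1+|y|)e^{|y|}\varphi(y).$$

Let $p$ and $p'$ be the densities of $y_t/\sigma_\zeta$ at a target $x$ under the two objectives. Averaging these inequalities over $\tilde x$ gives

$$D_{\rm KL}(p'\|p)\le\int\frac{(p'-p)^2}{p}\le\frac{\Delta^2m_{i\theta_i}(x)^2}{\sigma_\zeta^2}\int(1+|y|)^2e^{3|y|+1/2}\varphi(y)\,dy.$$

The last integral is a finite universal constant. By (ii), $\sum_am_{ia}(x)^2\le4/J^2$. The chain rule for relative entropy therefore gives

$$\frac1Q\sum_{\theta_i=1}^QD_{\rm KL}(\mathbb P^i_\theta\|\mathbb P_\theta)\le\frac{Cn\Delta^2}{\sigma_\zeta^2QJ^2}\le\frac{Cc_0^2}{\sigma_\zeta^2}.$$

Draw $\theta$ uniformly. By Pinsker's and Jensen's inequalities, the mean total variation distance between $\mathbb P^i_\theta$ and $\mathbb P_\theta$ is at most $1/64$ when $c_0$ is small.

Put $T_{ia}=n^{-1}\sum_tm_{ia}(x_t)$. The variable $T_{i\theta_i}-Q^{-1}\sum_aT_{ia}$ lies in $[-2/J,2/J]$. Averaged over $\theta$, its mean under $\mathbb P^i_\theta$ is zero, so its mean under $\mathbb P_\theta$ is at most $1/(16J)$.

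By (i), $\sum_{i,a}T_{ia}\le1$. Hence $T:=\sum_iT_{i\theta_i}\ge0$ has mean at most $1/Q+1/16\le9/16$. Markov's inequality yields a $\theta$ with $\mathbb P_\theta\{T<5/8\}\ge1/10>\delta$. On that event, (iii) gives $\hat R_n\ge n\Delta(3/4-T)>n\Delta/8$. ∎

**Block models.** Take distinct points $z_{ia}\in\mathcal X$ and functions $\phi_{ia}$ that equal one at $z_{ia}$ and zero at the other points. Let $U_\theta$ be uniform on $\{z_{i\theta_i}:i\le J\}$. Since $\mathcal S$ is infinite, there is a query model whose range is exactly $\{U_\theta\}$. It satisfies (i), (ii) and the first part of (iii).

**Lower bound.** Let $j$ attain the maximum in $\Lambda_n$, and set $m=\lceil n/j^2\rceil$. Choose $m$ points whose Gram matrix $K$ has $\log\det(I+K)\ge\gamma_m$. Put $B=K(I+K)^{-1}$ and $D=\operatorname{tr}B$.

The eigenvalues of $K$ lie in $[0,n]$, and $\log(1+t)\le\frac t{1+t}(1+\log(1+t))$ for $t\ge0$. Therefore

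$$D\ge\frac{\gamma_m}{1+\log(1+n)}.\tag{8}$$

Suppose that $D\ge8$, and let $M=\lfloor D/4\rfloor$. Since $K\succeq B$, Lemma 5 provides $M$ points whose Gram matrix dominates $(M/m)I$. These points are distinct. Any values $a\in\mathbb R^M$ on them have a minimum-norm interpolant of squared norm at most $(m/M)|a|^2$.

Set $J=\min\{j,\lfloor M/2\rfloor\}$ and $Q=\lfloor M/J\rfloor$, so that $Q\ge2$ and $JQ\ge M/2$. Form a block model on $JQ$ of the points, with minimum-norm interpolants as the $\phi_{ia}$. As $m\ge D\ge8$, we have $m\le2n/j^2$, and we can take

$$\kappa^2=Jm/M\le2n/(JM).$$

Lemma 9 and (8) now give

$$\mathfrak R_n\ge c\sqrt{nJM}\ge c'\sqrt{nD\min\{j,D\}}\ge c''\sqrt{n\Lambda_n}/\log n.$$

If $D<8$, then (8) gives $\Lambda_n\le C\log^2n$, and it suffices to show $\mathfrak R_n\ge c\sqrt n$. Since $\dim\mathcal H_k\ge2$, some two points have an invertible Gram matrix. Apply Lemma 9 to their block model, with $J=1$, $Q=2$ and constant $\kappa$.

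**Upper bound.** By Hölder continuity, Proposition 2(3) applies with $\mathcal Z=\mathcal X$ and $L=C\log n$. Given $h\ge h_0$, put $j=\lceil h/\sqrt L\rceil$. If $j=1$, then $u/h\le n/j^2$. If $j\ge2$, then $uL/h^2\le4u/j^2$.

In both cases $G(h)\le C\gamma_{n/j^2}$, by subadditivity and because $\gamma_1>0$ absorbs the additive constant. Since $h\le j\sqrt L$,

$$G(h)\min\{h,G(h)\}\le C\sqrt L\,\Lambda_n.$$

For $l<r$ and $h=h_l$, the left side equals $h_lG_l$. If $r\ge1$, then $h_rG_r\le2h_{r-1}G_{r-1}$. If $r=0$, then $h_0G_0\le C\gamma_n\le C'\Lambda_n$. Hence

$$\Gamma_n\le C(r+1)^3\sqrt L\,\Lambda_n\le C'(\log n)^{7/2}\Lambda_n,$$

and Theorem 1 completes the proof. ∎

### A.4 Proof of Theorem 4

Let $s=\nu+d/2$ and $\beta=2s/d$. On $\mathbb R^d$, the Matérn space is the Sobolev space $H^s$ with an equivalent norm. On the cube, it consists of the restrictions, with the minimum extension norm (Wendland, 2005, Chapter 10).

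**Matérn upper bounds.** Take a compactly supported orthonormal wavelet basis $(\omega_{ia})$ of $L^2(\mathbb R^d)$ with regularity above $s$. Here $i\ge0$ is the scale, and scale zero includes the scaling functions. We use three standard properties (Meyer, 1992):

- at most $C2^{id}$ functions of scale $i$ meet the cube;
- $\sup_z\sum_a|\omega_{ia}(z)|\le C2^{id/2}$;
- $\sum_{i,a}4^{is}\langle v,\omega_{ia}\rangle_{L^2}^2\le C\|v\|^2_{H^s}$ for all $v\in H^s$.

Keep only the functions that meet the cube. Let $\bar f$ be the minimum-norm extension of $f$, and let $e_{ia}\in\mathcal H_k$ represent the linear functional $f\mapsto2^{is}\langle\bar f,\omega_{ia}\rangle_{L^2}$. By the third property and duality, $\|\sum_ac_ae_{ia}\|\le C|c|_2$.

Scale $i$ contributes at most $C2^{-i\nu}\|f\|$ to the wavelet series of $\bar f$, so the series converges uniformly. Integrating it gives

$$\psi_x=\sum_{i\ge0}\sum_ac_{ia}(x)e_{ia},\qquad c_{ia}(x):=2^{-is}\mathbb E_{P^E_x}[\omega_{ia}],\qquad\sum_a|c_{ia}(x)|\le C2^{-i\nu}.$$

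Given $M\ge1$, choose $i_0$ with $M\le2^{i_0d}<2^dM$. Let $F=\operatorname{span}\{e_{ia}:i<i_0\}$, so that $\dim F\le CM$.

Suppose that $h\ge2h_0$. At each scale $i\ge i_0$, partition the coefficient vectors by Lemma 6 with

$$t_i=\tfrac h2(1-2^{-\nu})2^{-\nu(i-i_0)}.$$

All but finitely many of these partitions have a single cell. Together they induce a partition of $\mathcal S$ with at most $e^{h/2}\le e^{h-h_0}$ cells, for which

$$\rho\le C\sum_{i\ge i_0}2^{-i\nu}\sqrt{\frac{\log(e+C2^{id}/t_i)}{t_i}}\le C'M^{-\nu/d}\sqrt{\frac{\log(e+M/h)}h}\ \sum_{i\ge0}2^{-i\nu/2}\sqrt{1+i}.$$

The last sum is finite. If $h<2h_0$, then $h$ is bounded by a constant, and the one-cell partition satisfies the same estimate because it has $\rho\le CM^{-\nu/d}$. Thus, for every query model and every $h\ge h_0$,

$$G(h)\le C\big(M+nh^{-2}M^{1-\beta}\log(e+M/h)\big).$$

Let $h_*=n^{1/(\beta+2)}$, which exceeds $h_0$ for large $n$. For $h_0\le h\le h_*$, the choice $M=(n/h^2)^{1/\beta}=h_*(h_*/h)^{2/\beta}$ gives

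$$hG(h)\le Ch_*^2\,(h/h_*)^{1-2/\beta}\log(eh_*/h).\tag{9}$$

In particular, $G(h)\le G(h_*)\le Ch_*$ for $h\ge h_*$, so $h_r\le C'h_*$. Only boundedly many levels $l\le r$ have $h_l>h_*$, and each of them has $h_lG_l\le Ch_*^2$. Summing the cube roots of (9) over the other levels yields

$$\Gamma_n\le C\begin{cases}n^{2/(\beta+2)},&\beta>2,\\ n^{1/2}\log^4n,&\beta=2,\\ n^{1/\beta}\log n,&\beta<2.\end{cases}$$

Since $\beta=1+2\nu/d$, Theorem 1 gives the upper bounds in items 1 and 2.

**Matérn lower bounds.** Let $U=\{z\in[0,1]^d:z_1<1/2\}$. Let $\mathcal P^\circ$ be the set of laws on the cube whose restriction to $U$ has a density bounded by $4$. This set is convex and metrisable in the weak topology. It is weakly compact because $U$ is relatively open.

Hence $\mathcal P^\circ$ is a continuous image of the Cantor set. Interpolating affinely across the gaps gives a weakly continuous map from $[0,1]$ onto $\mathcal P^\circ$. Our query model is its composition with the first coordinate of the target.

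Fix a smooth function $0\le\phi\le1$, supported in the open unit cube, with $\int\phi\ge3/4$. For $q$ divisible by $4$, divide the domain into $q^d$ equal cubes and place a rescaled copy of $\phi$, with unchanged height, in each.

For integers $t\ge0$, a sum of $J$ of these copies has $H^t$ norm at most $C_t\sqrt J\,q^{t-d/2}$, since their supports are disjoint. By interpolation of Sobolev norms, its $\mathcal H_k$ norm is at most $C\sqrt J\,q^\nu$. Condition (i) of Lemma 9 holds for any collection of the copies.

First, pair up the cubes covering $U$, so that $J=q^d/4$ and $Q=2$. The supports in each pair have total probability at most $8q^{-d}=2/J$, which is (ii). The uniform law on one cube from each pair has density $4$, which gives (iii) with $\kappa=Cq^{\nu+d/2}$. Taking $q\asymp n^{1/(2\nu+3d)}$,

$$\mathfrak R_n(P^E)\ge c\min\{nq^{-\nu-d/2},\ q^d\sqrt n\}\asymp n^{\frac{2\nu+5d}{4\nu+6d}}.$$

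Second, use the other cubes as a single block, with $J=1$ and $Q=q^d/2$. Condition (ii) is immediate. Dirac measures at the maxima of the copies belong to $\mathcal P^\circ$ and give (iii) with $\kappa=Cq^\nu$. Taking $q\asymp n^{1/(2\nu+d)}$,

$$\mathfrak R_n(P^E)\ge c\min\{nq^{-\nu},\ \sqrt{nq^d}\}\asymp n^{\frac{\nu+d}{2\nu+d}}.$$

**Squared-exponential kernel.** For length-scale $\ell$, the functions

$$e_\alpha(z)=e^{-|z|^2/(2\ell^2)}\frac{z^\alpha}{\ell^{|\alpha|}\sqrt{\alpha!}},\qquad\alpha\in\{0,1,\dots\}^d,$$

form an orthonormal basis of $\mathcal H_k$ (Steinwart and Christmann, 2008, Section 4.4). Let $F=\operatorname{span}\{e_\alpha:|\alpha|<q\}$, which has dimension at most $q^d$. With $t=|z|^2/\ell^2$,

$$\operatorname{dist}(k(\cdot,z),F)^2=e^{-t}\sum_{i\ge q}\frac{t^i}{i!}\le\frac{(d/\ell^2)^q}{q!}.$$

This is at most $1/n$ for some $q\le C\log n/\log\log n$. By convexity, the same bound holds for every $\psi_x$. Hence $G_0\le q^d+5$, and Proposition 2(1) with Theorem 1 gives the upper bound.

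For the lower bound, let $q$ be even and form a block model on the grid $\{1/q,\dots,1\}^d$, with $J=q^d/2$ and $Q=2$. To a grid point $z'$, attach the function

$$z\mapsto e^{(|z'|^2-|z|^2)/(2\ell^2)}\prod_{i=1}^d\ \prod_{\substack{a\in\{1/q,\dots,1\}\\a\ne z'_i}}\frac{z_i-a}{z'_i-a}.$$

It equals one at $z'$ and zero at the other grid points. Its polynomial factor has degree below $q$ in each variable, and the absolute values of its coefficients sum to at most $(2q)^{qd}$. Expanding in the $e_\alpha$ shows that we can take $\kappa=e^{Cq\log q}$.

Choose $q\asymp\log n/\log\log n$ with a constant small enough that $\kappa\le n^{1/4}$. Lemma 9 gives $\mathfrak R_n\ge c\min\{n^{3/4},q^d\sqrt n\}$, which has the required order for large $n$. ∎

## References

- J.-Y. Audibert, S. Bubeck and G. Lugosi (2014). Regret in online combinatorial optimization. *Mathematics of Operations Research*.
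- R. Camilleri, J. Katz-Samuels and K. Jamieson (2021). High-dimensional experimental design and kernel bandits. *ICML*.
- A. Cohen, T. Hazan and T. Koren (2017). Tight bounds for bandit combinatorial optimization. *COLT*.
- D. Janz, A. Akhavan and A. B. Tsybakov (2026). Maximum effective dimension and information gain. arXiv:2608.24450.
- J. Katz-Samuels, J. Zhang, L. Jain and K. Jamieson (2021). Improved algorithms for agnostic pool-based active classification. *ICML*.
- J. Kirschner and A. Krause (2019). Stochastic bandits with context distributions. *NeurIPS*.
- Z. Li and J. Scarlett (2022). Gaussian process bandit optimization with few batches. *AISTATS*.
- C. Ma and J. Scarlett (2026). A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
- V. Madan, M. Singh, U. Tantipongpipat and W. Xie (2019). Combinatorial algorithms for optimal design. *COLT*.
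- Y. Meyer (1992). *Wavelets and Operators*. Cambridge University Press.
- R. Oliveira, L. Ott and F. Ramos (2019). Bayesian optimisation under uncertain inputs. *AISTATS*. arXiv:1902.07908.
- G. Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- J. Scarlett, I. Bogunovic and V. Cevher (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.
- C. Schütt (1984). Entropy numbers of diagonal operators between symmetric Banach spaces. *Journal of Approximation Theory*.
- M. Soare, A. Lazaric and R. Munos (2014). Best-arm identification in linear bandits. *NeurIPS*.
- D. A. Spielman and N. Srivastava (2012). An elementary proof of the restricted invertibility theorem. *Israel Journal of Mathematics*.
- I. Steinwart and A. Christmann (2008). *Support Vector Machines*. Springer.
- M. Valko, N. Korda, R. Munos, I. Flaounas and N. Cristianini (2013). Finite-time analysis of kernelised contextual bandits. *UAI*.
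- A. Wagenmaker, J. Katz-Samuels and K. Jamieson (2021). Experimental design for regret minimization in linear bandits. *AISTATS*.
- H. Wendland (2005). *Scattered Data Approximation*. Cambridge University Press.
- J. Whitehouse, Z. S. Wu and A. Ramdas (2023). On the sublinear regret of GP-UCB. *NeurIPS*.
- L. Yang, J. Lyu, W. Lyu and Z. Chen (2023). Efficient robust Bayesian optimization for arbitrary uncertain inputs. *NeurIPS*. arXiv:2310.20145.
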